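# Clustering Tensor Spaces Without Completing Them: The Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact clustering of partially observed subtensors drawn from a union of $K$ tensor spaces of CP rank $r$. Existing guarantees for this problem go through unique completion, and therefore need more samples than the tensor spaces have parameters. We show that completion is unnecessary, and we determine the sampling rate that clustering actually requires. Suppose that the factors are Gaussian, the subtensors have size $n_1\times\cdots\times n_{d-1}$, and there are $c$ subtensors per space on average. Let $r$ and $c$ grow polynomially while remaining polynomially smaller than $\min_i n_i$. Then exact clustering has a sharp threshold at

$$2r\sqrt{\frac{\log c}{c\,(1/n_1+\cdots+1/n_{d-1})}}$$

samples per subtensor. Above it a polynomial-time algorithm succeeds, and below it every estimator fails. At the threshold no missing entry can be predicted asymptotically better than by zero. For smaller ranks, including fixed rank, the same formula is correct up to subpolynomial factors. The algorithm also has a guarantee for deterministic, non-generic tensors.

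**Keywords:** union of tensor spaces, clustering with missing data, CP decomposition, sharp threshold, information percolation.

## 1. Introduction

In subspace clustering with missing data, the columns of a partially observed matrix lie in a union of unknown subspaces and must be grouped accordingly. A standard route to a guarantee is to show that the observations determine the subspaces, and then to assign each column to the subspace that fits it (Eriksson et al., 2012; Pimentel-Alarcón and Nowak, 2016).

Ashraphijuo and Wang (2020) posed the corresponding problem for tensors. Each data point is a tensor of size $n_1\times\cdots\times n_{d-1}$, each cluster is spanned by $r$ rank-one tensors, and the question is the smallest sampling rate that permits correct clustering. They showed that order $Kr\sum_i n_i$ subtensors per cluster suffice, whereas the matrix analysis asks for order $r\prod_i n_i$. Their argument rests on unique completability. Completion bounds have since been sharpened, and are tight to first order for cubical tensors of fixed rank (Hamaguchi and Tanigawa, 2024). However, no argument through completion can go below the number of parameters.

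We find the clustering threshold itself for Gaussian factors, including its leading constant. It is polynomially below the number of parameters, and it is attained in polynomial time. It depends on the dimensions through their *harmonic mean*, so the smallest dimension governs it. The reason is that two entries from the same tensor space have slightly correlated squares as soon as they share a single index. The harder part of the proof shows that, although the data are noiseless, they contain essentially no other information about the labels.

Statistics made of two squared entries with a common index are known in testing problems. They occur for masked Wishart matrices in Brennan et al. (2021). They also occur in the work of De and Kunisky (2026) on distinguishing sums of random rank-one tensors from Gaussian tensors, where they give the scale of $r\sqrt n$ observed entries. Clustering without estimating the cluster parameters is known for Gaussian mixtures; see Ndaoud (2022) and Chen and Yang (2021) for sharp thresholds, and Even (2026) for missing data. In those mixtures the clusters differ in their means, whereas here all means are zero.

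Our algorithm combines the semidefinite method of Guédon and Vershynin (2016) with a leave-one-out refinement as in Gao et al. (2017). Our converse uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). That method needs independent noise, which we extract from the other rank-one components. A thinning argument then turns an estimate for typical data into the large-deviation estimate needed for the sharp constant.

Section 2 collects the tools, and Section 3 states the problem and the main theorem. Section 4 analyzes the algorithm for deterministic tensors, and Section 5 applies that analysis to Gaussian tensor spaces. Section 6 proves the converse, and Section 7 concludes.

## 2. Preliminaries

All limits are taken as $n=\min_i n_i\to\infty$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write

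- $X\prec a$ if $|X|\le a(\log n)^{B}$ for some constant $B$;
- $X\ll a$ if $|X|\le a\,n^{-\delta}$ for some constant $\delta>0$.

For random $X$, these inequalities are meant w.o.p., uniformly over all indices. The Euclidean norm is $|\cdot|$, and $\|X\|_2^2=\mathbb EX^2$. The squared Hellinger distance is $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Besides the scalar and matrix Bernstein inequalities (Tropp, 2012) and the Gaussian Poincaré inequality, we use three standard facts.

**(F1)** If $X$ is a polynomial of bounded degree in independent Gaussians, then all its $L^q$ norms with fixed $q\ge1$ are comparable, and $X\prec\mathbb E|X|$ (Janson, 1997).

**(F2)** Let $Y$ be a sum of independent centered vectors of norm at most $\tau$, and let $\sigma^2=\sup_{|w|=1}\operatorname{Var}\langle Y,w\rangle$. Then (Klein and Rio, 2005)

$$\mathbb P(|Y|\ge\mathbb E|Y|+t)\le\exp\Big(-\frac{t^2}{2\sigma^2+4\tau\mathbb E|Y|+3\tau t}\Big).$$

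**(F3)** If $\mathbf X\succeq0$ has unit diagonal, then $|\langle\mathbf E,\mathbf X\rangle|\le2\max u^\top\mathbf Eu'$ for every real matrix $\mathbf E$, where $u,u'$ range over sign vectors (Grothendieck's inequality).

**Lemma 1** *Attach independent uniform signs to the vertices of a hypergraph with edge set $\Omega\cup\{e\}$, and let $\sigma_f$ be the product of the signs in the edge $f$. For each $f\in\Omega$, observe $u_f\sigma_f$ plus independent $N(0,s^2)$ noise, where $u_f$ is known and $u_f^2/s^2\le\eta_0\le1$.*

*Call a subset of $\Omega$ a cover if its incidence vectors sum to that of $e$ modulo 2. Retain each edge of $\Omega$ independently with probability $\eta_0$, and let $q(\Omega)$ be the probability that some cover is retained. Then*

$$\big\|\mathbb E[\sigma_e\mid\text{observations}]\big\|_2^2\le2q(\Omega).$$

**Proof** The contraction coefficient of a binary-input channel is at most the squared Hellinger distance between its two output laws (Polyanskiy and Wu, 2017). Here that distance is at most $\eta_0$. By Theorem 3 and Remark 3 of Polyanskiy and Wu (2020), replacing each such channel by one that reveals its input with probability $\eta_0$, and otherwise erases it, cannot decrease the mutual information with $\sigma_e$.

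After this replacement, $\sigma_e$ is determined if a cover is retained, and is uniform otherwise. The mutual information is therefore $q(\Omega)\log2$. Pinsker's inequality completes the proof. ■

The next lemma is a form of the classical Hellinger criterion for closeness of two processes.

**Lemma 2** *Let $P$ and $Q$ be laws of a finite sequence, with the same initial law and with transition kernels $P_t$ and $Q_t$. If $\mathbb E_P\sum_t\mathsf H^2(P_t,Q_t)\to0$, then the total variation distance between $P$ and $Q$ tends to zero.*

**Proof** Put $X_t=\sqrt{dQ_t/dP_t}-1$. Under $P$ and given the past, $X_t$ has mean $-\mathsf H^2(P_t,Q_t)/2$ and second moment at most $\mathsf H^2(P_t,Q_t)$. By orthogonality of martingale differences, $\sum X_t$ and $\sum X_t^2$ tend to zero in probability. Hence $dQ/dP=\prod(1+X_t)^2\to1$ in $P$-probability. ■

## 3. Problem Statement, Main Results and Earlier Approaches

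### 3.1. Problem Statement

For $k\in[K]$, $i\in[d-1]$ and $\alpha\in[r]$, let $\mathbf a_i^{k,\alpha}\in\mathbb R^{n_i}$ be independent standard Gaussian vectors. The tensor space $\mathcal T_k$ is the span of the $r$ tensors $\mathbf a_1^{k,\alpha}\otimes\cdots\otimes\mathbf a_{d-1}^{k,\alpha}$. The $d$-way tensor $\mathcal U$ consists of $Kc$ subtensors

$$\mathcal U_j=\sum_{\alpha=1}^r\theta_j^\alpha\;\mathbf a_1^{z_j,\alpha}\otimes\cdots\otimes\mathbf a_{d-1}^{z_j,\alpha},\qquad j\in[Kc].$$

The labels $z_j$ are uniform on $[K]$, the coefficients are $\theta_j\sim N(0,\mathbf I_r/r)$, and all these variables are independent. Each entry of $\mathcal U$ is observed independently with probability $p$, and $\Omega_j$ is the set of observed positions $x=(x_1,\dots,x_{d-1})$ of $\mathcal U_j$. An estimator *clusters exactly* if it returns the partition of $[Kc]$ defined by the labels.

**Assumption 1:** The numbers $d\ge3$, $K\ge2$ and $\gamma>0$ are fixed, and

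$$\max_i n_i\le n^{1/\gamma},\qquad n^\gamma\le c\le n^{1-\gamma},\qquad1\le r\le n^{1-\gamma}.$$

| Symbol | Definition |
|---|---|
| $N$ | $n_1\cdots n_{d-1}$ |
| $h$ | $1/n_1+\cdots+1/n_{d-1}$ |
| $\ell$ | $pN$, the expected number of samples per subtensor |
| $m$ | $c\ell$, the expected number of samples per tensor space |
| $\lambda$ | $mh$ |
| $\Delta$ | $8K\lambda+\log^2n$ |

### 3.2. Summary of Results and Main Steps of Analysis

Define

$$\ell_*=2r\sqrt{\frac{\log c}{c\,h}}.$$

**Theorem 3** *Let Assumption 1 hold and fix $\epsilon\in(0,1)$.*

*(i) If $r\ge n^\gamma$ and $\ell\ge(1+\epsilon)\ell_*$, then a polynomial-time algorithm clusters exactly with probability tending to one.*

*(ii) If $r\ge n^\gamma$ and $\ell\le(1-\epsilon)\ell_*$, then every estimator clusters exactly with probability tending to zero.*

*(iii) There is a constant $B$ such that, for every rank allowed by Assumption 1, the conclusion of (i) holds when $\ell\ge(\log n)^B\ell_*$, and the conclusion of (ii) holds when $\ell\le n^{-\epsilon}\ell_*$.*

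The proof has the following steps.

| Step | Result |
|---|---|
| An algorithm succeeds for any tensor that satisfies explicit conditions. | Theorem 6 |
| Gaussian tensor spaces satisfy these conditions. | Lemma 8 |
| The data predict a new entry only through one small change in its variance. | Lemmas 10–12 |
| Below $\ell_*$, the sampling pattern of some subtensors cancels this information. | Section 6.3 |

Observations can always be discarded. We may therefore assume, except in the last paragraph of Section 6, that $\ell/\ell_*$ lies between a positive constant and a power of $\log n$. Since $ch\ll1$ and $h\ge1/n$, we then have

$$\lambda\ll r\ll\ell,\qquad m/r\ll n,\qquad\frac{\ell\lambda}{r^2}=4\Big(\frac{\ell}{\ell_*}\Big)^2\log c\prec1.\tag{1}$$

By Chernoff's bound, w.o.p. each index of each of the first $d-1$ modes occurs in at most $\Delta$ observed entries.

### 3.3. Comparison With the Matrix and Completion Approaches

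Take $n_1=\cdots=n_{d-1}=n$. Up to constant and logarithmic factors, the numbers of samples per tensor space are as follows.

| Approach | Samples per space |
|---|---|
| Pimentel-Alarcón and Nowak (2016), applied to the unfolding | $r^2n^{d-1}$ |
| Ashraphijuo and Wang (2020, Theorem 17) | $r^2n$ |
| Any method that recovers the spaces | at least $rn$ |
| Theorem 3 | $r\sqrt{cn}$ |

Theorem 3 allows $c$ to be an arbitrarily small power of $n$, whereas the first two results need at least order $rn$ subtensors. Those results apply to all generic data and also recover the spaces. Theorem 3 concerns Gaussian data and recovers only the labels.

**Remark 4** *At the threshold, the expected number of observed positions that a given subtensor shares with the others is at most $Kc\ell^2/N\prec r^2/(hN)$. For $d\ge4$ this tends to zero. Thus exact clustering is possible when a typical subtensor has no observed position in common with any other.*

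## 4. Tensor Space Clustering: Deterministic Analysis

In this section the data and labels are fixed, and only the sampling is random. Let $g_1,\dots,g_{Kc}$ be real arrays of size $n_1\times\cdots\times n_{d-1}$, with $g_j$ observed on $\Omega_j$. In the application, $g_j$ will be a normalized entrywise square of $\mathcal U_j$. We write $\operatorname{avg}$ for the average over all $N$ positions.

**Definition 5** *Let $\psi_i(x)=\mathbf e_{x_i}-\mathbf 1/n_i\in\mathbb R^{n_i}$, and let $\psi(x)$ be the concatenation of these $d-1$ blocks. Define*

$$\mu_j=\operatorname{avg}g_j(x)\psi(x),\qquad Z_j=\sum_{x\in\Omega_j}g_j(x)\psi(x),\qquad\rho_{jj'}=\frac r{2h}\langle\mu_j,\mu_{j'}\rangle.$$

Thus $Y_j=Z_j-\ell\mu_j$ is centered. A set in place of $j$ denotes a sum over that set, and a second subscript $i$ selects a block. Put $\Lambda=2\ell^2h/r$ and $\eta=(\log c)^{-1/4}$.

### 4.1. The Algorithm

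1. Maximize $\sum_{j\ne j'}(\langle Z_j,Z_{j'}\rangle/\Lambda-\eta)X_{jj'}$, to additive accuracy one, over positive semidefinite matrices $\mathbf X$ with nonnegative entries and unit diagonal.
2. Choose $K$ rows of the solution that minimize the total $L^1$ distance from each row to its nearest chosen row. Group the subtensors by nearest chosen row.
3. For each $j$, repeat Steps 1 and 2 without subtensor $j$. Name the resulting groups $\widehat G_1,\dots,\widehat G_K$ by their largest overlap with the groups of Step 2. Give $j$ the label $k$ that maximizes $\langle Z_j,Z_{\widehat G_k}\rangle$.

For fixed $K$, this takes polynomial time.

### 4.2. Conditions for Exact Clustering

**Assumptions for Theorem 6:** *The numerical parameters satisfy Assumption 1, and each cluster has $(1+o(1))c$ members. There are numbers $1\le\tau,v\prec1$ such that the following hold uniformly in $j$.*

*(A1) $|g_j(x)|\le\tau$ for all $x$, and $\rho_{jj}\prec1$.*

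*(A2) $\operatorname{avg}g_j^2b^2\le v\operatorname{avg}b^2$ for every function of the form $b(x)=\sum_ib_i(x_i)$.*

*(A3) For pairs in different clusters, $|\rho_{jj'}|\le\eta^2$. For pairs in the same cluster, $\rho_{jj'}\ge-\eta^2$, and all but $o(c^2)$ of these pairs have $\rho_{jj'}\ge2\eta$.*

*(A4) $\sum_{j'\ne j}\rho_{jj'}^2=O(c)$ and $\sum_{j'\ne j:\,z_{j'}=z_j}\rho_{jj'}\ge(1-o(1))c$.*

**Theorem 6** *Under these assumptions, suppose that $\ell=(1+\epsilon)(v/2)\ell_*$ and $\tau^2\Delta=o(rv^2)$. Then the algorithm clusters exactly with probability $1-o(1)$.*

We first control all sets of subtensors at once.

**Lemma 7** *Assume (1), (A1) and (A2). With probability $1-o(1)$, for all disjoint $S,T\subseteq[Kc]$ and all $i,j$,*

$$\big|\langle Z_S,Z_T\rangle-\ell^2\langle\mu_S,\mu_T\rangle\big|=O\big(v\sqrt{c\lambda m}+c\tau^2\Delta\big),\tag{2}$$

$$|Z_{S,i}-Z_{T,i}|^2\le v\ell\,|S\cup T|+o(m),\tag{3}$$

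$$|\langle Y_S,\ell\mu_j\rangle|=o(\Lambda c),\qquad\|Z_S\|_\infty=O(\tau\Delta).\tag{4}$$

**Proof** The degree bound shows that $Z_S$, $\ell\mu_S$ and $Y_S$ have entries of size $O(\tau\Delta)$. Moreover, $|\ell\mu_S|^2\prec m\lambda/r\ll m$.

By (A2), $\mathbb E|Y_{j,i}|^2\le v\ell$, and every unit linear functional of $Y_{j,i}$ has variance at most $v\ell/n_i$. Hence (F2) gives $|Y_{j,i}|^2\le v\ell+n^{-\delta}\ell$ w.o.p., for some $\delta>0$.

Let $w\in\mathbb R^{n_i}$ be a fixed vector with zero sum. Then $\langle Y_{S,i},w\rangle$ is a sum of independent centered terms bounded by $\tau\|w\|_\infty$, with total variance at most $Kv\lambda|w|^2$. By Bernstein's inequality, with probability at least $1-2e^{-2Kc}$,

$$|\langle Y_{S,i},w\rangle|=O\big(\sqrt{cv\lambda}\,|w|+c\tau\|w\|_\infty\big).\tag{5}$$

Apply this with $w=\ell\mu_{T,i}$, with $w=\ell\mu_{j,i}$, and with $w=Y_{T,i}$, which is independent of $Y_S$. There are $3^{Kc}$ pairs $(S,T)$, so all these bounds hold simultaneously with probability $1-o(1)$.

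If $S$ is a uniformly random subset of $T$, then

$$|Y_{T,i}|^2=\sum_{j\in T}|Y_{j,i}|^2+4\,\mathbb E_S\langle Y_{S,i},Y_{T\setminus S,i}\rangle.\tag{6}$$

Thus $W=\max_T|Y_{T,i}|^2$ satisfies $W=O(vm+\sqrt{cv\lambda W}+c\tau^2\Delta)$. Since $\Delta\ll\ell$, it follows that $W=O(vm)$. Substituting this into (5) proves (2).

The same substitution shows that $\langle Y_{S,i},Y_{T,i}\rangle\ll m$ for disjoint $S,T$. Together with (6), this proves (3). Finally, $\|\mu_j\|_\infty\le2\tau h$, so (5) gives

$$\langle Y_S,\ell\mu_j\rangle\prec\ell\sqrt{c\lambda h/r}+\lambda\ll\ell\lambda/r=\Lambda c/2.\qquad ■$$

**Proof of Theorem 6** Here $\ell\lambda/r^2=(1+\epsilon)^2v^2\log c$, so the right side of (2) is $O(\eta^2\Lambda c^2)$.

*Initial clustering.* Let $\mathbf E$ have zero diagonal and off-diagonal entries $\langle Z_j,Z_{j'}\rangle/\Lambda-\rho_{jj'}$. Splitting the indices at random as in (6), and then by signs, gives $u^\top\mathbf Eu'=O(\eta^2c^2)$ for all sign vectors. By (F3), $\langle\mathbf E,\mathbf X\rangle=o(\eta c^2)$ uniformly over feasible $\mathbf X$.

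Put $\bar\rho_{jj'}=\max(\rho_{jj'},2\eta)$ within clusters and $\bar\rho_{jj'}=0$ between clusters. By (A3), $\sum_{j\ne j'}|\rho_{jj'}-\bar\rho_{jj'}|=o(\eta c^2)$. The matrix $X^*_{jj'}=\mathbb 1\{z_j=z_{j'}\}$ is feasible, and every feasible $\mathbf X$ satisfies

$$\sum_{j\ne j'}(\bar\rho_{jj'}-\eta)(X^*_{jj'}-X_{jj'})\ge\eta\sum_{j,j'}|X^*_{jj'}-X_{jj'}|.$$

Hence the solution in Step 1 is within $o(c^2)$ of $\mathbf X^*$ in entrywise $L^1$ norm.

Choosing one accurate row from each cluster shows that the cost in Step 2 is $o(c^2)$. Therefore all but $o(c)$ rows of $\mathbf X^*$ are within $o(c)$ of their assigned center. The $K$ distinct rows of $\mathbf X^*$ are $(2+o(1))c$ apart, so Step 2 makes $o(c)$ errors. On the event of Lemma 7 the same argument applies to every run in Step 3, and the group names are consistent.

*Refinement.* Fix $j$ and condition on the other sampling patterns, assuming (2)–(4) for sets that avoid $j$. This fixes the partition $\{\widehat G_k\}$, which we index by the true labels. For $k\ne z_j$, put $w=Z_{\widehat G_{z_j}}-Z_{\widehat G_k}$.

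By (A4) and Cauchy–Schwarz, any $o(c)$ indices $j'\ne j$ contribute $o(c)$ to $\sum_{j'}|\rho_{jj'}|$. Hence (A3), (A4) and (4) give

$$\mathbb E\langle Z_j,w\rangle\ge(1-o(1))\Lambda c=(2-o(1))\ell\lambda/r.$$

By (A2) and (3),

$$\operatorname{Var}\langle Z_j,w\rangle\le\ell v\sum_i\frac{|w_i|^2}{n_i}\le(2+o(1))v^2\ell\lambda.$$

The independent summands have size $O(\tau^2\Delta)=o(rv^2)$. Bernstein's inequality therefore yields

$$\mathbb P(\langle Z_j,w\rangle\le0)\le\exp\Big(-(1-o(1))\frac{\ell\lambda}{r^2v^2}\Big)=c^{-(1+\epsilon)^2+o(1)}.$$

A union bound over $j$ and $k$ completes the proof. ■

## 5. Tensor Space Clustering: Probabilistic Analysis

**Lemma 8** *In the model of Section 3.1, let $g_j=\mathcal U_j^2/E_j-1$ entrywise, where $E_j/|\theta_j|^2-1\ll1$. With probability $1-o(1)$, (A1), (A3) and (A4) hold for some $\tau\prec1$. If $r\ge n^\gamma$, then (A2) holds with $v=2+o(1)$.*

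**Proof** Put $\bar\theta_j=\theta_j/|\theta_j|$, whose coordinates are $\prec r^{-1/2}$. Given $\theta_j$, each entry of $\mathcal U_j/|\theta_j|$ is a Gaussian polynomial with unit variance. Thus $g_j(x)\prec1$ by (F1).

Let $a\in\mathbb R^r$ be the row of the mode-$i$ factor matrix of space $z_j$ at index $x_i$. The average of $\mathcal U_j^2/|\theta_j|^2$ over positions with this index is $a^\top\Gamma_ja$, where

$$\Gamma_j^{\alpha\beta}=\bar\theta_j^\alpha\bar\theta_j^\beta\prod_{i'\ne i}\frac{\langle\mathbf a_{i'}^{z_j,\alpha},\mathbf a_{i'}^{z_j,\beta}\rangle}{n_{i'}}.$$

The product differs from $\mathbb 1\{\alpha=\beta\}$ by $\prec n^{-1/2}$. So for $z_j=z_{j'}$, including $j=j'$,

$$\operatorname{tr}(\Gamma_j\Gamma_{j'})-\sum_\alpha(\bar\theta_j^\alpha\bar\theta_{j'}^\alpha)^2\prec\frac1{r\sqrt n}+\frac1n\ll\frac1r.$$

In particular, $\|\Gamma_j\|_F^2\prec1/r$.

Up to the factors $|\theta_j|^2/E_j$ and $|\theta_{j'}|^2/E_{j'}$, the number $n_i\langle\mu_{j,i},\mu_{j',i}\rangle$ is the sample covariance of two such quadratic forms over $n_i$ independent rows. Condition on the coefficients and the other modes. The true covariance is $2\operatorname{tr}(\Gamma_j\Gamma_{j'})$ within a cluster and zero between clusters. By (F1), the sampling error is $\prec1/(r\sqrt n)$. Writing $\kappa_j^\alpha=r(\bar\theta_j^\alpha)^2$, we obtain

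$$\rho_{jj'}-\mathbb 1\{z_j=z_{j'}\}\sum_\alpha(\bar\theta_j^\alpha)^2\kappa_{j'}^\alpha\ll1.\tag{7}$$

This completes (A1).

For each $\alpha$, the $\kappa_{j'}^\alpha$ are independent and $\prec1$, with mean one and second moment at most three. So w.o.p., in each cluster their sum is $(1+o(1))c$ and the sum of their squares is $O(c)$. The sum in (7) is a convex combination, and (A4) follows by Jensen's inequality.

If that combination is at most $3\eta$, then at least half its weight lies on coordinates with $\kappa_{j'}^\alpha\le6\eta$. For $j\ne j'$, this has probability at most $2\mathbb P(\kappa_{j'}^1\le6\eta)=O(\sqrt\eta)$. Markov's inequality and (7) give (A3).

Now let $r\ge n^\gamma$, and put $\chi(x)=(\mathcal U_j(x)^2-1)^2-2$. Since $E_j-1\ll1$, we have $g_j^2=2+\chi+o(1)$ uniformly. Any bounded collection of distinct entries of $\mathcal U$ is $r^{-1/2}$ times a sum of $r$ independent symmetric vectors with identity covariance and bounded moments. Expanding the products gives

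$$\text{fixed mixed moments of distinct entries}=\text{those of independent }N(0,1)\text{ variables}+O(1/r).\tag{8}$$

In particular, a product of values of $\chi$ at two or four distinct positions has mean $O(1/r)$. There are two consequences.

First, the average of $\chi$ with one index fixed has second moment $O(1/r+1/n)$. It is therefore $\ll1$ by (F1).

Second, let $\mathbf M$ be the $n_i\times n_{i'}$ matrix of averages of $\chi$ with the indices in modes $i\ne i'$ fixed. Then

$$\mathbb E\operatorname{tr}\big((\mathbf M\mathbf M^\top)^2\big)=O(1/r+1/n)\,(n_in_{i'})^2,$$

so (F1) gives $\|\mathbf M\|_{\rm op}\ll\sqrt{n_in_{i'}}$.

Write $b=\sum_ib_i$ with $b_i$ centered for $i\ge2$, so that $\operatorname{avg}b^2=\sum_i\operatorname{avg}b_i^2$. The two bounds control the diagonal and cross terms of $\operatorname{avg}\chi b^2$, and show that it is $o(\operatorname{avg}b^2)$. This proves (A2). ■

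**Proof of Theorem 3(i) and the first claim of (iii)** Using extra randomness, represent the sampling pattern as the union of two independent patterns with rates $p_0=p/\log n$ and $(1-o(1))p$. Let $E_j$ be the sum of the squares of the entries of $\mathcal U_j$ in the first pattern, divided by $p_0N$.

Since $d-1\ge2$, the Gram matrix estimate above gives $\operatorname{avg}\mathcal U_j^2/|\theta_j|^2-1\prec n^{-1/2}+r/n$. Bernstein's inequality then gives $E_j/|\theta_j|^2-1\ll1$.

Apply Lemma 8 and Theorem 6 to the second pattern, discarding surplus samples. For (i), take $v=2(1+\epsilon/3)$ and use $\epsilon/3$ in Theorem 6. For (iii), take $v=\tau^2\log^3n$, for which (A2) follows from (A1). In both cases (1) gives $\tau^2\Delta=o(rv^2)$. ■

## 6. Tensor Space Clustering: The Converse

We assume $r\ge n^\gamma$ until the last paragraph of this section. In particular, $\Delta\ll r$.

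### 6.1. Conditional Moments of One Entry

Consider one tensor space with $c'\in[c/2,2c]$ subtensors, and drop its label from the notation. An entry $f$ is specified by $d$ indices, the last being its subtensor. Its value is $y_f=\sum_\alpha\xi_\alpha(f)$, where $\xi_\alpha(f)$ is the contribution of component $\alpha$.

Fix an entry $e=(x,j)$, and write $y=y_e$ and $\xi_\alpha=\xi_\alpha(e)$. Let $\Omega$ contain each entry other than $e$ independently, with probabilities that may vary but are at most $2p$. Let $\mathcal M$ be generated by all the magnitudes $|\theta_{j'}^\alpha|$. Let $\mathcal F$ be generated by $\mathcal M$, $\Omega$ and $(y_f)_{f\in\Omega}$. Write $\Omega^{(i)}$ for the entries of $\Omega$ with index $x_i$ in mode $i$, and define

$$s_e=\frac1r\sum_{i=1}^{d-1}\sum_{f\in\Omega^{(i)}}(y_f^2-1).\tag{9}$$

We have $\mathbb E|\Omega^{(i)}|=O(\lambda)$ and $\mathbb E|\Omega^{(i)}|^2=O(\lambda+\lambda^2)$.

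Fix a mode $i\le d-1$ and an index in it, with factor row $a\in\mathbb R^r$. Each entry with this index has the form $y_f=\langle a,u_f\rangle$, where the vectors $u_f$ are independent of $a$. Let $\mathbf G$ be the Gram matrix of these vectors for $f\in\Omega\cup\{e\}$.

Given $\Omega$, we have $\mathbf G=\sum_\alpha V_\alpha V_\alpha^\top$. The vectors $V_\alpha=(u_f^\alpha)_f$ are independent, have covariance $\mathbf I/r$, and satisfy $|V_\alpha|^2\prec\Delta/r$. Truncation and the matrix Bernstein inequality give

$$\|\mathbf G-\mathbf I\|_{\rm op}\prec\sqrt{\Delta/r}\ll1\tag{10}$$

for all modes and indices. All variables whose second moments we estimate below have fourth moments $n^{O(1)}$, while $\lambda/r^2\ge n^{-2}$. Events of negligible probability can therefore be discarded.

Regard entries as hyperedges on the indices of all $d$ modes, and define $q(\Omega)$ as in Lemma 1.

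**Lemma 9** *If $\eta_0\prec1/r$, then $\mathbb E(rq(\Omega))^b\ll\lambda/r^2$ for every fixed integer $b\ge1$.*

**Proof** Project onto the first two modes. A cover has odd degree exactly at $x_1$ and $x_2$, so it contains a path between them. W.o.p. all degrees are at most $\Delta$ and all edge multiplicities are at most $\log^2n$. There are then at most $\Delta^{\nu-1}\log^2n$ such paths of length $\nu$. Since $\eta_0\Delta\ll1$, we obtain $q(\Omega)\prec1/r$. It remains to treat $b=1$.

The expected number of retained entries is at most $m_0=2p\eta_0Nc'\prec m/r\ll n$. So w.o.p. at most $n$ entries are retained. A cover has odd size $\nu$, and $\nu\ge3$ because $e\notin\Omega$.

Take $\nu$ independent uniform entries. For them to form a cover, their indices together with $x_i$ must split into equal pairs in each mode $i\le d-1$. This has probability at most $\nu!!\,n_i^{-(\nu+1)/2}$. Also, one of the entries must lie in subtensor $j$, which has probability at most $\nu/c'$. Thus, up to a negligible term,

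$$\mathbb Eq(\Omega)\le\sum_{\substack{3\le\nu\le n\\ \nu\text{ odd}}}\frac{m_0^\nu}{\nu!}\cdot\frac\nu{c'}\cdot\frac{(\nu!!)^{d-1}}{N^{(\nu+1)/2}}.$$

The ratio of consecutive terms is $O(m_0^2\nu^{d-3}/N)=O(m_0^2/n^2)=o(1)$. Using (1) and $hN\ge n$, we conclude that

$$r\,\mathbb Eq(\Omega)\prec\frac{m^3}{r^2cN^2}=\frac\lambda{r^2}\cdot\frac{\ell\lambda}{(hN)^2}\prec\frac\lambda{r^2}\cdot\frac{r^2}{n^2}\ll\frac\lambda{r^2}.\qquad ■$$

Let $H_t$ be the monic Hermite polynomial of a fixed degree $t\ge1$. Expand $H_t(y)$ in monomials in the $\xi_\alpha$. Write $H_t(y)=F+F'$, where $F$ collects the monomials in which every exponent is even.

**Lemma 10** $\ \|\mathbb E[F'\mid\mathcal F]\|_2^2\ll\lambda/r^2$.

**Proof** Consider a monomial $\Xi$ of degree $\nu\le t$. Let $L$ be the set of components that occur in it, and suppose that $b\ge1$ of them have odd exponent. Let $\mathcal H$ be generated by

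- the pattern $\Omega$;
- the magnitudes of all Gaussian variables in the components $\alpha\in L$;
- all Gaussian variables in the components $\alpha\notin L$, except their mode-1 factors.

Then $\mathcal M\subseteq\mathcal H$, and $|\Xi|$ is $\mathcal H$-measurable and $\prec r^{-\nu/2}$.

Given $\mathcal H$, the vector $(\sum_{\alpha\notin L}\xi_\alpha(f))_{f\in\Omega}$ is centered Gaussian and independent of the signs in the components $L$. Its covariance is block diagonal, with one block $\sum_{\alpha\notin L}V_\alpha V_\alpha^\top$, restricted to $\Omega$, for each mode-1 index. By (10) and $|V_\alpha|^2\ll1$, this covariance is at least $\mathbf I/2$ w.o.p.

The vector can thus be represented as a sum of $|L|$ independent $N(0,\mathbf I/(2t))$ vectors and one further independent Gaussian vector. Consequently, given $\mathcal H$, the data $(y_f)_{f\in\Omega}$ are a randomized function of the observations

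$$\xi_\alpha(f)+N(0,1/(2t)),\qquad\alpha\in L,\ f\in\Omega,$$

whose noises are independent.

Given $\mathcal H$, these form $|L|$ independent instances of Lemma 1, with a common deterministic $\eta_0\prec1/r$ w.o.p. The conditional mean of the sign of $\Xi$ factors over its $b$ odd components. Therefore, up to a negligible term,

$$\|\mathbb E[\Xi\mid\mathcal F]\|_2^2\prec r^{-\nu}\,\mathbb Eq(\Omega)^b.$$

Such a monomial involves at most $(\nu+b)/2$ components. There are thus $O(r^{(\nu+b)/2})$ of them, each with a bounded coefficient. By the triangle inequality, their sum has a conditional mean of squared norm $\prec\mathbb E(rq(\Omega))^b$. Apply Lemma 9 and sum over the finitely many pairs $(\nu,b)$. ■

**Lemma 11** $\ \big\|\mathbb E[F\mid\mathcal F]-\mathbb E[F\mid\mathcal M]-\mathbb 1\{t=2\}\,s_e\big\|_2^2\ll\lambda/r^2$.

**Proof** Put $P_2=\sum_\alpha\xi_\alpha^2-1$, and $P_{2b}=\sum_\alpha\xi_\alpha^{2b}$ for $b\ge2$. All these variables are $\prec r^{-1/2}$. Averaging the Hermite generating function over the signs of the $\xi_\alpha$ gives

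$$\exp\Big(\sum_\alpha\log\cosh(\zeta\xi_\alpha)-\zeta^2/2\Big).$$

Hence $F=0$ for odd $t$, and $F=P_2$ for $t=2$. For even $t\ge4$, $F$ is a fixed polynomial in the $P_{2b}$, homogeneous of weight $t$ when $P_{2b}$ has weight $2b$.

Let $a_1,\dots,a_{d-1}$ be the factor rows at the indices of $e$. Then $F-\mathbb E[F\mid\mathcal M]=\sum_iF_i$, where

$$F_i=\mathbb E[F\mid\theta_j,a_1,\dots,a_i]-\mathbb E[F\mid\theta_j,a_1,\dots,a_{i-1}].$$

Let $\mathbf Q$ be the orthogonal projection onto the span of the $u_f$ with $f\in\Omega^{(i)}$. Let $\mathcal F_i$ be generated by $\Omega$, $\mathbf Qa_i$, and all Gaussian variables other than $a_i$. Since $\mathcal F\subseteq\mathcal F_i$ and each term of $s_e$ is $\mathcal F$-measurable, it suffices to approximate $\mathbb E[F_i\mid\mathcal F_i]$.

*The case $t\ge4$.* The function $F_i$ has mean zero in $a_i$. The Poincaré and Jensen inequalities give

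$$\|\mathbb E[F_i\mid\mathcal F_i]\|_2^2\le\mathbb E|\mathbf Q\nabla_{a_i}F|^2,$$

where on the right $F$ is evaluated at independent copies of $a_{i+1},\dots,a_{d-1}$.

Given all variables other than $a_i$, the coordinates of $\nabla_{a_i}P_{2b}$ are independent and centered, with variances $\prec r^{-2b}$. Since $\operatorname{rank}\mathbf Q\le|\Omega^{(i)}|$, we have $\mathbb E|\mathbf Q\nabla_{a_i}P_{2b}|^2\prec\lambda r^{-2b}$. By homogeneity, $\partial F/\partial P_2\prec r^{-1/2}$, and the other partial derivatives are $\prec1$. The right side above is therefore $\prec\lambda/r^3$.

*The case $t=2$.* Here $F_i=a_i^\top\mathbf Da_i-\operatorname{tr}\mathbf D$, where $\mathbf D$ is diagonal with entries $(\theta_j^\alpha)^2\prod_{i'<i}(a_{i'}^\alpha)^2$. With $\mathbf D'=\mathbf D-\mathbf I/r$,

$$\mathbb E[F_i\mid\mathcal F_i]=\frac{|\mathbf Qa_i|^2-\operatorname{tr}\mathbf Q}r+\big(a_i^\top\mathbf Q\mathbf D'\mathbf Qa_i-\operatorname{tr}\mathbf Q\mathbf D'\big).\tag{11}$$

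The second term has conditional second moment $2\|\mathbf Q\mathbf D'\mathbf Q\|_F^2$. By (10), this is at most $8\sum_{f,f'\in\Omega^{(i)}}\langle u_f,\mathbf D'u_{f'}\rangle^2$.

Each inner product is a sum of $r$ independent terms of $L^2$ norm $O(r^{-2})$. The terms are centered if $f\ne f'$, since some Gaussian then has odd exponent. They are also centered if $f=f'$ shares with $e$ only its mode-$i$ index, since $\mathbf D'$ is then independent of $u_f$. The expected number of remaining entries $f$ is $O(\lambda/c+\lambda/n)$. The second term of (11) thus has squared norm

$$O\Big(\frac{\lambda+\lambda^2}{r^3}+\frac\lambda{cr^2}\Big)\ll\frac\lambda{r^2}.$$

For the first term, (10) gives $\operatorname{tr}\mathbf Q=|\Omega^{(i)}|$, and so

$$\sum_{f\in\Omega^{(i)}}(y_f^2-1)-\big(|\mathbf Qa_i|^2-\operatorname{tr}\mathbf Q\big)=a_i^\top\Big(\sum_{f\in\Omega^{(i)}}u_fu_f^\top-\mathbf Q\Big)a_i.$$

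Let $\mathbf G_0$ be the Gram matrix of these $u_f$. The right side has conditional second moment $(\operatorname{tr}(\mathbf G_0-\mathbf I))^2+2\|\mathbf G_0-\mathbf I\|_F^2$. The entries of $\mathbf G_0-\mathbf I$ have second moments $O(1/r)$, so its expectation is $O((\lambda+\lambda^2)/r)\ll\lambda$. Dividing by $r^2$ and summing over $i$ proves the lemma. ■

### 6.2. The Conditional Law of One Entry

Let $\varphi$ be the standard normal density, let $I=[-\log n,\log n]$, and let $t_0$ be a sufficiently large constant. Define

$$R_j(u)=\sum_{t=0}^{t_0}\mathbb E[H_t(y)\mid\mathcal M]\frac{H_t(u)}{t!},\qquad\pi_j(u;s)=\varphi(u)\Big(R_j(u)+\frac s2(u^2-1)\Big)\mathbb 1_I(u).$$

The polynomial $R_j$ depends only on the magnitudes of the coordinates of $\theta_j$. It does not depend on the position or the label. For $t\ge1$, we have $\mathbb E[H_t(y)\mid\mathcal M]=\mathbb E[F\mid\mathcal M]\prec r^{-1/2}$.

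Thus if $s\ll1$, then w.o.p. $\pi_j(\cdot\,;s)=(1+o(1))\varphi$ uniformly on $I$. On the exceptional event we replace $R_j$ by $1$ and $s$ by $0$. The total mass of $\pi_j$ differs from one by a negligible amount. We suppress its normalization, since only polynomially many entries are involved.

**Lemma 12** *Let $\mathcal M\subseteq\mathcal F'\subseteq\mathcal F$. Let $s$ be $\mathcal F'$-measurable, with $s\ll1$ and $\|s-s_e\|_2^2\ll\lambda/r^2$. Then the conditional law $P$ of $y$ given $\mathcal F'$ satisfies*

$$\mathbb E\,\mathsf H^2\big(P,\pi_j(\cdot\,;s)\big)\ll\lambda/r^2.$$

**Proof** Given $\mathcal F_1$, the entry $y$ is Gaussian, with mean $\beta=\langle\mathbf Qa_1,u_e\rangle$ and variance $\sigma^2=1/(\mathbf G^{-1})_{ee}$. Given the variables other than $a_1$, the variance of $\beta$ is $\mathbf G_{ee}-\sigma^2$. So by (10) there is $\delta>0$ such that w.o.p. $|\beta|\le n^{-\delta}$ and $|\sigma^2-1|\le n^{-2\delta}$.

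The Hermite moments of $N(\beta,\sigma^2)$ have exponential generating function $\exp(\beta\zeta+(\sigma^2-1)\zeta^2/2)$. By rescaling $\zeta$, the $t$-th moment is $(2n^{-\delta})^t$ times that of a normal law with mean in $[-\frac12,\frac12]$ and variance in $[\frac34,\frac54]$. Such laws have uniformly bounded $\chi^2$ divergence from $N(0,1)$. By Parseval's identity, if $t_0$ is large enough, truncating the Hermite expansion of $N(\beta,\sigma^2)$ at degree $t_0$ gives an $L^1$ error of at most $n^{-10}$.

Take conditional expectations given $\mathcal F'$. Since Hermite moments have bounded $L^2$ norms, the exceptional event contributes negligibly, and

$$\mathbb E\|P-\widetilde P\|_1=O(n^{-10}),\qquad\widetilde P=\varphi\sum_{t\le t_0}\mathbb E[H_t(y)\mid\mathcal F']\frac{H_t}{t!}.$$

Lemmas 10 and 11, together with the tower property, give $\mathbb E\int_I(\widetilde P-\pi_j)^2/\varphi\ll\lambda/r^2$.

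Now compare both $P$ and $\pi_j$ with $\max(\widetilde P,0)\mathbb 1_I$. Since $\pi_j\ge\varphi/2$ on $I$,

$$\mathsf H^2(P,\pi_j)\le2\|P-\widetilde P\|_1+2P(I^c)+4\int_I\frac{(\widetilde P-\pi_j)^2}\varphi.$$

Finally, $\mathbb P(y\notin I)$ is negligible, because $y$ is Gaussian given $u_e$ and $|u_e|^2\le2$ w.o.p. ■

**Corollary 13** *Let $r\ge n^\gamma$ and $\ell\prec\ell_*$. Even when the labels are known, every estimator of a given unobserved entry has mean squared error at least $1-o(1)$. The zero estimator has mean squared error $1$.*

**Proof** Apply Lemma 10 with $t=1$, for which $F'=y$. ■

### 6.3. Subtensors That Cannot Be Classified

**Proof of Theorem 3(ii)** We may take $\ell=(1-\epsilon)\ell_*$. The plan is to alter the sampling of $M$ subtensors so that their observations no longer distinguish label 1 from label 2. We show first that the alteration cannot be detected, and then that it has this effect.

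Fix $M$, and choose disjoint sets $J_1,\dots,J_M\subset[Kc]$, each of size $\lceil c^{1-\epsilon/2}\rceil$. Let $J$ be their union. Let $s_k(x)$ be the statistic (9) at position $x$, computed from the observed entries of the subtensors outside $J$ with label $k$. Then $s_k(x)\prec\Delta/r\ll1$.

Put $s_*=(s_1+s_2)/2$. For $j\in J$ with $z_j\in\{1,2\}$ and $\mathcal U_j(x)\in I$, define

$$w_j(x)=\frac{\pi_j(\mathcal U_j(x);s_*(x))}{\pi_j(\mathcal U_j(x);s_{z_j}(x))}.$$

In all other cases put $w_j(x)=1$. To *tilt* subtensor $j$ means to observe each position $x$ independently with probability $p\,w_j(x)$.

*Step 1: the cost of tilting.* Put $g_j=\mathcal U_j^2-1$. Lemma 8 applies with $E_j=1$, because $|\theta_j|^2-1\prec r^{-1/2}$. Uniformly in $j$ and $x$, we have $w_j=1+o(1)$ and

$$|w_j-1|\le(\tfrac14+o(1))\,|g_j|\,|s_1-s_2|.$$

Let $G_k$ be the set of subtensors outside $J$ with label $k$. Then

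$$r\,s_k(x)=\langle\psi(x),Z_{G_k}\rangle+h\sum_{j'\in G_k}\sum_{x'\in\Omega_{j'}}g_{j'}(x').$$

By (8), the last term has second moment $O(h^2(m+m^2/r))\ll\lambda$. Hence (3), with $v=2+o(1)$, gives $\operatorname{avg}(s_1-s_2)^2\le(4+o(1))\lambda/r^2$ with probability $1-o(1)$. By (A2) and (1), simultaneously for all $j\in J$,

$$\frac\ell2\operatorname{avg}(w_j-1)^2\le(1+o(1))\frac{\ell\lambda}{4r^2}=\big((1-\epsilon)^2+o(1)\big)\log c.\tag{12}$$

*Step 2: a few tilts cannot be detected.* Condition on the labels, all Gaussian variables, and the patterns outside $J$, and assume (12). Let $L_j$ be the likelihood ratio of the tilted law of $\Omega_j$ to its original law.

Since $p\to0$ and $w_j\to1$, under the tilted law $\log L_j$ has mean at most $((1-\epsilon)^2+o(1))\log c$ and variance $O(\log c)$. So $L_j\le c^{1-\epsilon}$ with tilted probability $1-o(1)$.

Under the original law, the variables $L_j\mathbb 1\{L_j\le c^{1-\epsilon}\}$ are therefore independent, with means $1-o(1)$ and second moments at most $c^{1-\epsilon}=o(|J_b|)$. It follows that

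$$\prod_{b=1}^M\Big(\frac1{|J_b|}\sum_{j\in J_b}L_j\Big)\longrightarrow1\quad\text{in }L^1.$$

This product is the likelihood ratio of the experiment that tilts one uniformly chosen $j_b\in J_b$ for each $b$. The joint law of labels and data in that experiment is thus within $o(1)$ of the original law in total variation. It suffices to bound the success probability there.

*Step 3: tilting hides the label.* Fix $j_1,\dots,j_M$ and a label vector whose cluster sizes are $(1+o(1))c$. Generate each tilted subtensor by first sampling at rate $2p$, and then keeping each sampled entry with probability $w_j(x)/2$.

Before this thinning, reveal the magnitudes of all coefficients, all patterns, and all observations of the other subtensors. Then reveal the sampled values of the $M$ selected subtensors one at a time. Their expected number is $2M\ell$.

Different tensor spaces are independent given the labels. Also, conditioning on the inclusion of an entry $e=(x,j)$ leaves the rest of the pattern unchanged. So Section 6.1 applies to each revealed value. The difference $s_e-s_{z_j}(x)$ involves only subtensors in $J$. With $\lambda'=\lambda|J|/c\ll\lambda$, (8) gives

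$$\|s_e-s_{z_j}(x)\|_2^2=O\Big(\frac{\lambda'+\lambda'^2/r}{r^2}\Big)\ll\frac\lambda{r^2}.$$

By Lemma 12, the expected sum of the squared Hellinger distances between the successive conditional laws and the densities $\pi_j(\cdot\,;s_{z_j}(x))$ is $\ll\ell\lambda/r^2\prec1$. Hence it tends to zero. By Lemma 2, at a cost $o(1)$ in total variation, we may draw these values independently from those densities.

Now perform the thinning. For a selected subtensor with $z_j\in\{1,2\}$, each position $x$ is independently observed with a value in $du$ with probability

$$2p\,\pi_j(u;s_{z_j}(x))\cdot\frac{\pi_j(u;s_*(x))}{2\pi_j(u;s_{z_j}(x))}\,du=p\,\pi_j(u;s_*(x))\,du.$$

This is the same for both labels. Moreover, the joint law of the coefficient magnitudes and the unselected observations does not depend on the selected labels.

Suppose that $M'$ of the selected labels lie in $\{1,2\}$. The $2^{M'}$ ways of assigning them values in $\{1,2\}$ are equally likely and define different partitions. Their data laws are within $o(1)$ of each other in total variation. Every estimator therefore succeeds with probability at most

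$$\mathbb E\,2^{-M'}+o(1)=(1-1/K)^M+o(1).$$

Since $M$ is arbitrary, the proof is complete. ■

**Proof of the second claim of Theorem 3(iii)** By passing to subsequences, we may treat two cases separately. If $r\ge n^{\epsilon/2}$, apply part (ii) with $\gamma$ replaced by $\min(\gamma,\epsilon/2)$.

Otherwise $c\ell^2h\le4n^{-\epsilon}\log c\to0$. The probability that an observed entry of a given subtensor shares an index with an observed entry of another subtensor is at most $Kc\ell^2h$. So for any $M$ fixed subtensors, no such sharing occurs with probability $1-o(1)$. Given such a pattern, the law of the data does not depend on their labels. The success probability is at most $K^{-M}+o(1)$, for every $M$. ■

## 7. Conclusions

We have determined the sampling threshold for exact clustering of a union of Gaussian tensor spaces. It lies polynomially below the completion threshold, depends on the harmonic mean of the dimensions, and is attained in polynomial time.

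The leading constant is proved for a fixed number of independent spaces of equal rank, with $n^\gamma\le r,c\le n^{1-\gamma}$. For subpolynomial rank we have located the threshold only up to a factor $n^{o(1)}$. The converse uses the Gaussian law of the factors, while Theorem 6 does not. The sharp constants for other factor laws, for nested spaces, and for $c\ge n$ are not addressed here.
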